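# Cross-validation and marginal likelihood provably learn priors despite non-convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameters of Gaussian processes, multi-penalty ridge regression and mixed models are usually tuned by local descent on a cross-validation loss or on the negative log marginal likelihood. Both criteria are non-convex and can have several local minima. This work bounds the error of *all* their stationary points, for any well-specified convex family of $n\times n$ covariance matrices with $p$ parameters. With $O(p\log n)$ independent observations, the likelihood has exactly one stationary point with high probability, whatever the conditioning. This sample size is optimal up to the logarithm. From a single dataset, every stationary point has total error $O(\kappa_\star p\log n)$, where $\kappa_\star$ is the largest signal-to-noise ratio, and the factor $\kappa_\star p$ is necessary. A logarithmic barrier removes $\kappa_\star$. Gradient descent then tunes $p$ arbitrary kernels in polynomial time, with an excess over the Bayes risk of $O(p^2\log n/n)$ per point. An analogous result holds for leave-one-out and $K$-fold cross-validation under a bounded spectrum. The analysis has a parallel in the mechanism by which few-shot meta-learning discards superfluous features.

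## 1 Introduction

A kernel method is only as good as its prior. In practice, the prior is selected by running a gradient method on the marginal likelihood (MacKay, 1992; Rasmussen & Williams, 2006) or on a validation loss (Bengio, 2000). Statistical guarantees for these procedures mostly concern the global optimum or a suitably chosen root of the likelihood equations (Anderson, 1973; Jiang, 1996). The algorithm only returns some stationary point.

The distinction matters even when the covariance is linear in the hyperparameters. The likelihood of such models can have many local maxima (Sturmfels et al., 2020). The leave-one-out loss of ridge regression can have several local minima with a single penalty (Stephenson et al., 2021). This leads to the following question:

> *How much data is needed before every stationary point of these criteria can be trusted?*

The closest general result is due to Zwiernik et al. (2017). They identify a region on which the log-likelihood of a linear covariance model is concave. Their analysis makes this region useful once the number of independent observations is about fourteen times their dimension $n$. It does not control stationary points outside the region, and it does not apply to regression, where a single $n$-dimensional vector is observed. For cross-validation, Stephenson et al. (2021) prove quasiconvexity for one ridge penalty, a nearly flat spectrum and moderate noise.

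Held-out evaluation also plays a role in meta-learning. Yüksel, Boursier & Flammarion (2024) show that first-order ANIL *unlearns* the directions of an overparametrized representation that no task uses. A learner fitted on few samples has variance along those directions, and held-out data penalizes it. The resulting decrease is proportional to the square of the surplus Gram matrix, and bounds in the Loewner order keep the other terms under control.

We show that a similar restoring force is a general property of held-out prediction with a Gaussian prior. When the inner learner is solved exactly, the force acts on the whole error in the covariance, for any design. A one-sided Loewner bound then determines whether it dominates the sampling noise.

**Contributions.** Section 2 introduces the model and computes the restoring force. Section 3 gives a finite-sample version that holds uniformly over the model. From it follow the unimodality of the likelihood, guarantees from a single dataset, and a polynomial-time algorithm. The same approach handles cross-validation. Section 4 compares these results with earlier work, and Section 5 gives lower bounds. All proofs are in the appendix.

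## 2 Problem setting

### 2.1 Data distribution

Let $\mathcal G$ be a convex set of positive definite $n\times n$ matrices, closed relative to the positive definite cone, with affine dimension at most $p\ge1$.

**Assumption 1 (well-specified prior).** The observations $y_1,\dots,y_N$ are i.i.d. $\mathcal N(0,G_\star)$ for some $G_\star\in\mathcal G$.

The set $\mathcal G$ may be unbounded, its elements may be arbitrarily ill-conditioned, and $G_\star$ may lie on its boundary. The last case occurs whenever some hyperparameters are superfluous.

Regression corresponds to $N=1$. We observe $y=f+\text{noise}$, with noise variance $\sigma^2$ and a Gaussian prior on $f$, so that

$$G(\Lambda)=\sigma^2I+\mathcal A(\Lambda).\tag{1}$$

Here $\Lambda$ ranges over a convex set of $r\times r$ positive semidefinite matrices, and the linear map $\mathcal A$ preserves positive semidefiniteness. There are two main examples.

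- For diagonal $\Lambda$, $\mathcal A(\Lambda)=\sum_{j\le p}\lambda_jK_j$. This covers multiple kernel learning, group ridge regression and variance components.
- For regression tasks with designs $X_i$ and a shared task covariance $\Lambda$, the matrix $\mathcal A(\Lambda)$ is block diagonal with blocks $X_i\Lambda X_i^\top$.

To measure errors, set

$$z_i=G_\star^{-1/2}y_i,\qquad S=\frac1N\sum_iz_iz_i^\top,\qquad M=G_\star^{1/2}G^{-1}G_\star^{1/2}.$$

With $\varphi(\mu)=\min\{(\mu-1)^2,|\mu-1|\}$, define

$$\Phi(G)=\operatorname{tr}\varphi(M),\qquad \mathcal E(G)=\operatorname{tr}\big((M-I)^2S\big),\qquad \kappa(G)=\max\{1,\|M\|_2\}.$$

Near $G_\star$, $\Phi$ is equivalent to the Kullback–Leibler divergence. The number $\kappa(G)$ is the smallest $\kappa\ge1$ such that $G_\star\preceq\kappa G$.

The quantity $\mathcal E$ controls prediction. In model (1), the posterior mean is $\hat f_G=y-\sigma^2G^{-1}y$. Since $G_\star\succeq\sigma^2I$,

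$$\|\hat f_G-\hat f_{G_\star}\|^2=\sigma^4\|G_\star^{-1/2}(M-I)z\|^2\le\sigma^2\mathcal E(G).\tag{2}$$

The left side is exactly the excess posterior risk of $\hat f_G$ over the Bayes estimator, even if $G$ depends on $y$.

### 2.2 Tuning criteria

The likelihood criterion is

$$\ell(G)=\log\det G+\frac1N\sum_iy_i^\top G^{-1}y_i.$$

By the chain rule, it is a sum of held-out log-losses, each coordinate being predicted from the preceding ones (see Fong & Holmes, 2020).

For cross-validation, take $N=1$ and partition $\{1,\dots,n\}$ into at least two folds. For a fold $V$ with complement $T$, let $R_Vy=y_V-G_{VT}G_{TT}^{-1}y_T$ be the held-out residual. Define

$$\mathrm{CV}(G)=\sum_V\|R_Vy\|^2,\qquad \mathcal R(G)=\sum_V\operatorname{tr}(R_VG_\star R_V^\top).$$

Thus $\mathcal R$ is the expectation of $\mathrm{CV}$. In model (1), $\mathrm{CV}$ is the usual cross-validation loss of kernel ridge regression.

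A point $G$ is *stationary* for a criterion $F$ if $\mathrm dF(G)[G'-G]\ge0$ for all $G'\in\mathcal G$. This includes local minima on the boundary and all critical points.

#### 2.2.1 The restoring force

Write $\Delta=G-G_\star$. A stationary point satisfies $\mathrm dF(G)[\Delta]\le0$, so we study this derivative. Let $Q_V$ denote $G_{TT}^{-1}$, padded with zeros to size $n\times n$.

**Proposition 1.** *For every $G\in\mathcal G$,*

$$\mathrm d\mathcal R(G)[\Delta]=2J(G),\qquad\text{where}\quad J(G)=\sum_V\|R_V\Delta Q_V^{1/2}\|_F^2.$$

*If $G\preceq\rho\,G_\star$, then $0\le\mathcal R(G)-\mathcal R(G_\star)\le\rho J(G)$. In particular, every stationary point of $\mathcal R$ is a global minimum.*

If $\Lambda=\Lambda_\star+UU^\top$ contains surplus features $U$, then $J$ is quartic in $U$ to leading order. This is the counterpart of the unlearning term of Yüksel et al. (2024).

For the likelihood, differentiation gives

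$$Z(G):=\mathrm d\ell(G)[\Delta]=\operatorname{tr}(I-M)+\operatorname{tr}\big((M^2-M)S\big)=\mathcal E(G)+\operatorname{tr}\big((M-I)(S-I)\big).\tag{3}$$

The derivative is again a square, plus a centered noise term. The difficulty is to compare the two simultaneously over a set on which neither $M$ nor $M^{-1}$ is bounded.

## 3 Learning a good prior

Throughout, $\delta\in(0,1)$, the letters $C,c$ denote positive universal constants, and

$$D=p\log(2nN)+\log(2/\delta).$$

**Theorem 1 (restoring inequality).** *There is a universal constant $C_0$ such that, under Assumption 1, with probability at least $1-\delta$,*

$$Z(G)\ \ge\ \frac{\Phi(G)+\mathcal E(G)}4-C_0\,\kappa(G)\frac DN\qquad\text{for all }G\in\mathcal G.\tag{4}$$

The proof first replaces the square in (3) by the Lipschitz function $\varphi$. After division by $\kappa(G)$, all relevant matrices lie in one bounded family. The entries of $G^{-1}$ are rational functions of $p$ variables, so this family has a small net regardless of the conditioning.

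Inequality (4) has three useful features.

1. It does not depend on how much $G$ exceeds $G_\star$. Only underestimation is costly.
2. The dimension $n$ enters through a logarithm.
3. The error term is *linear* in $\kappa(G)$. Since $\Phi(G)\ge\kappa(G)-1$ when $\kappa(G)\ge2$, the first term absorbs it once $N$ is a large multiple of $D$.

The third feature gives the first main result.

**Theorem 2 (unimodality).** *Under Assumption 1, suppose that*

$$N\ge C\big(p\log(2n)+\log(2/\delta)\big).$$

*With probability at least $1-\delta$, the criterion $\ell$ has exactly one stationary point $\hat G$ in $\mathcal G$. This point is the global minimum, and*

$$\mathrm{KL}\big(\mathcal N(0,G_\star)\,\|\,\mathcal N(0,\hat G)\big)\le\|G_\star^{-1/2}\hat GG_\star^{-1/2}-I\|_F^2\le C\,\frac{p+\log(2/\delta)}N.$$

### 3.1 Tuning on a single dataset

When $N=1$, the likelihood need not be unimodal. Its stationary points are nevertheless accurate if the signal-to-noise ratio is bounded. When it is not, a logarithmic barrier cancels the last term of (4), because the derivative of the barrier also grows linearly in $\kappa(G)$.

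**Theorem 3.** *Consider model (1) with $N=1$, under Assumption 1. Let $\kappa_\star=\|G_\star\|_2/\sigma^2$ and $a\ge2C_0D$. With probability at least $1-\delta$, the following statements hold.*

1. *Every stationary point of $\ell$ satisfies $\Phi+\mathcal E\le4C_0\kappa_\star D$.*
2. *Every stationary point $\Lambda\succ0$ of $\ell(G(\Lambda))-a\log\det\Lambda$ satisfies $\Phi+\mathcal E\le8ar$.*
3. *Let $G=\sigma^2I+\sum_{j\le p}\lambda_jK_j$ with $\lambda\in[0,\bar\lambda]^p$, and suppose $\lambda_\star\in[0,\bar\lambda/2]^p$. The algorithm below stops within $8bL/a^2$ updates, at a point satisfying $\Phi+\mathcal E\le8ap$.*

The algorithm is projected gradient descent on $\beta_j=\log\lambda_j$. It starts at $\beta_j=\log\bar\lambda$ for all $j$. With $\bar G$ the initial covariance, set $b=\ell(\bar G)-n\log\sigma^2$ and $L=n+a+6b$. The update is

$$\beta_j^+=\min\Big\{\log\bar\lambda,\ \beta_j-\frac1L\Big(\frac{\partial\ell}{\partial\beta_j}-a\Big)\Big\},$$

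and the output is the first $\beta$ with $\|\beta^+-\beta\|_\infty\le a/(2L)$.

Since $\bar G\succeq G_\star$, we have $b\le n\log(\|\bar G\|_2/\sigma^2)+\|z\|^2$. The running time is therefore polynomial in $n$, $p$ and the logarithm of the conditioning. For $a=2C_0D$, inequality (2) gives

$$\frac1n\|\hat f_G-\hat f_{G_\star}\|^2\le C\sigma^2\,\frac{p^2\log(2n)+p\log(2/\delta)}n.$$

The positive semidefinite matrices $K_j$ are arbitrary. No eigenvalue decay, incoherence or identifiability is required.

The next result shows that an overparametrized factorization finds stationary points from *every* invertible initialization.

**Proposition 2.** *In model (1), let $\Lambda$ range over all positive semidefinite matrices, and suppose $\mathcal A(\Lambda)\ne0$ for every nonzero such $\Lambda$. Gradient flow on $B\mapsto\ell(G(BB^\top))$, started at any invertible $B_0\in\mathbb R^{r\times r}$, converges. Its limit is a stationary point of $\ell$ on $\mathcal G$.*

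Hence Theorem 3(1) applies to a linear representation trained with a Bayesian head, for finitely many tasks, arbitrary designs and a task covariance of unknown rank.

### 3.2 Cross-validation

**Theorem 4.** *Under Assumption 1 with $N=1$, suppose that $\sigma^2I\preceq G\preceq\bar\kappa\sigma^2I$ on $\mathcal G$. Fix any partition into folds. With probability at least $1-\delta$, every stationary point $G$ of $\mathrm{CV}$ satisfies*

$$\mathcal R(G)\le\Big(1+C\bar\kappa^7\,\frac Dn\Big)\,\mathcal R(G_\star).$$

The bound does not depend on the number of folds, so it covers leave-one-out cross-validation. For fixed $\bar\kappa$, local search can therefore tune $o(n/\log n)$ penalties with vanishing relative excess risk.

## 4 Discussion

**Learning and unlearning.** Yüksel et al. (2024) analyze one inner gradient step, with isotropic Gaussian features and infinitely many tasks. Their analysis and ours both involve a restoring force created by held-out evaluation and bounds in the Loewner order. None of their theorems is invoked. With finite data, an asymmetry appears. If $G\succeq G_\star$, then $\kappa(G)=1$, so surplus features alone cannot create a poor stationary point. Missing features can, as Section 5 shows. The barrier prevents useful directions from being discarded. Chung et al. (2013) proposed such penalties to avoid zero variance estimates, with a weight of constant order.

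**Comparison with concavity arguments.** The region of Zwiernik et al. (2017) consists of the matrices below twice the sample covariance. It is empty when $N<n$. Theorem 2 allows $n$ to be exponential in $N/p$ and applies to the whole model. When $p\log n$ exceeds $n$, it asks for more samples than they do, for a stronger conclusion. Earlier landscape results for particular models include asymptotic unimodality in a bivariate regression (Drton & Richardson, 2004) and the analysis of heteroscedastic PCA by Wang et al. (2026).

**Other tuning guarantees.** Chen et al. (2022) study minibatch SGD for Gaussian processes under eigenvalue decay assumptions. Jin et al. (2024) avoid the non-convex likelihood of the multi-task model by using a moment estimator. Saunshi et al. (2021) describe near-global minima of the validation loss with a least-squares head. To our knowledge, Theorem 3(3) is the first polynomial-time guarantee that matches the Bayes risk up to $\mathrm{poly}(p,\log n)/n$ for $p$ arbitrary kernels. Theorem 4 is compatible with the examples of Stephenson et al. (2021): several local minima may exist, but under its assumptions all are nearly optimal.

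**General landscape theory.** Testing stationarity against the true parameter is a standard device (Loh & Wainwright, 2015; Mei et al., 2018). The expectation of (3) is the classical scoring identity for linear covariance models (Anderson, 1973). Its sign, like that in Proposition 1, reflects the monotonicity of proper scoring rules along segments (Nau, 1985). The new ingredient is the uniform bound (4), which requires neither compactness nor a curvature assumption.

**Extensions.** Restricted maximum likelihood is covered by applying the results to the error contrasts. Assumption 1 can also be relaxed. Suppose the law $P$ of the data has Rényi divergence $R$ of order two from the law $P_\star$ in Assumption 1. Cauchy–Schwarz gives $P(A)\le(e^RP_\star(A))^{1/2}$ for every event $A$. All theorems then hold under $P$ with probability $1-\delta$, after replacing $\delta$ by $\delta^2e^{-R}$ in their conditions and bounds.

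**Limitations.** Convexity of $\mathcal G$ is essential to the argument. Mixtures over a grid of lengthscales are covered, but direct descent on a lengthscale is not. Prediction errors are measured at the design points. A factor $\log n$ separates our upper and lower bounds, and we do not know whether $p^2$ can be reduced to $p$ in polynomial time. The exponent of $\bar\kappa$ in Theorem 4 has not been optimized.

## 5 Hard instances

The following examples show that Theorems 2 and 3(1) are tight up to the logarithm.

**Proposition 3.**

1. *For every $k\ge1$ and all sufficiently large $m$, there is a model of the form (1) with $p=3k$, $n=2k(m+1)$ and $\kappa_\star\le Cm$ with the following property. With probability at least $0.9$, $\ell$ has a non-global local minimum at which $\Phi\ge km/8\ge c\,\kappa_\star p$.*
2. *Whenever $N\le(p-1)/4$, there is a compact convex model of dimension $p$, with $n=p+1$, in which $\ell$ has infinitely many global minima with probability at least $1/2$.*

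The first instance is multi-task regression with two features and one task measured much more precisely than the others. A nearly rank-one prior aligned with that task fits it very well. Restoring the second feature initially costs more on this task than it gains on all the others together.

## 6 Conclusion

Held-out evaluation pushes a Gaussian prior towards the true covariance with a force that is a square. In convex covariance models, this force dominates the noise uniformly once there are about $p\log n$ observations, and the likelihood is then unimodal. On a single dataset it can fail only through underestimation, which a logarithmic barrier prevents. Hyperparameters that enter the kernel nonlinearly remain to be understood.

---

## A Proof of Theorem 1

Lemmas 1–3 are stated in Appendix G.

**Normalization.** For $G\in\mathcal G$, put

$$s=1/\kappa(G),\qquad A_1=s\,\varphi(M),\qquad A_2=s(M-I).$$

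Every eigenvalue $\mu$ of $M$ satisfies $\varphi(\mu)^2\le(\mu-1)^2\le\kappa(G)\varphi(\mu)$. Thus, for $i=1,2$,

$$\|A_i\|_F^2\le\operatorname{tr}A_1\qquad\text{and}\qquad A_i\succeq-I.$$

For fixed $G$, $i$ and $u>0$, Lemma 1 gives, with probability at least $1-e^{-Nu}$,

$$\operatorname{tr}\big(A_i(S-I)\big)\ge-2\sqrt{u\operatorname{tr}A_1}-2u\ge-\tfrac18\operatorname{tr}A_1-10u.\tag{5}$$

**One net for all scales.** Write $M^{-1}=H(\theta)$, where $H$ is affine in $\theta\in\mathbb R^p$. The number $s$ and all entries of $sM$ lie in $[-1,1]$. Let $\varepsilon=1/(n^2N)$. Consider the following polynomials in $(\theta,s)$, for $i,j\le n$ and integers $|l|\le1/\varepsilon$:

$$s\,[\operatorname{adj}H(\theta)]_{ij}-l\varepsilon\det H(\theta),\qquad s-l\varepsilon.$$

There are $(n^2+1)(2n^2N+1)$ of them, each of degree at most $n$.

For each sign vector attained by a point of $\mathcal G$, with $s=1/\kappa(G)$, select one such point. This defines a deterministic set $\mathcal N$, and Lemma 2 gives $\log|\mathcal N|\le Cp\log(2nN)$.

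Because $\det H>0$ on $\mathcal G$, every point has a representative in $\mathcal N$, marked by primes, such that

$$|s-s'|\le\varepsilon,\qquad\|sM-s'M'\|_F\le n\varepsilon.$$

On $x\ge0$, $s>0$, the function $(x,s)\mapsto s\varphi(x/s)$ is $2$-Lipschitz in $x$ and $3$-Lipschitz in $s$. Indeed, $|\varphi'(\mu)|\le2$ and $|\varphi(\mu)-\mu\varphi'(\mu)|\le3$ for $\mu\ge0$, $\mu\neq2$. Lemma 3 therefore yields

$$\|A_i-A_i'\|_F\le5n\varepsilon,\qquad i=1,2.$$

**Union bound.** Take $u=CD/N\ge1/N$, with $C$ large enough that $(2|\mathcal N|+1)e^{-Nu}\le\delta$. With probability at least $1-\delta$, inequality (5) holds on $\mathcal N$ for both $i$, and $\operatorname{tr}S\le2n+3u$. On this event,

$$\big|\operatorname{tr}\big((A_i-A_i')(S-I)\big)\big|\le5n\varepsilon(\operatorname{tr}S+n)\le30u,\qquad|\operatorname{tr}(A_1-A_1')|\le5u.$$

Hence (5) holds on all of $\mathcal G$ with $41u$ in place of $10u$. Multiplying by $\kappa=\kappa(G)$ gives

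$$\operatorname{tr}\big(\varphi(M)S\big)\ge\tfrac78\Phi-41\kappa u,\qquad\operatorname{tr}\big((M-I)(S-I)\big)\ge-\tfrac18\Phi-41\kappa u.$$

Since $(M-I)^2\succeq\varphi(M)$ and $S\succeq0$, the first inequality also bounds $\mathcal E$ from below. Applying it to half of $\mathcal E$ in (3),

$$Z\ge\tfrac12\mathcal E+\tfrac5{16}\Phi-62\kappa u.$$

This proves (4). ∎

## B Proof of Theorem 2

Whitening changes $\ell$ by a constant, so assume $G_\star=I$ and $M=G^{-1}$. We may also assume $p\le n^2$. For any $K>0$, we have $p\log N\le N/K+p\log(Kp)$. The hypothesis therefore makes $D/N$ smaller than any prescribed constant, provided its constant $C$ is large enough. We use three events, each of probability at least $1-\delta/3$.

**Localization.** On the event of Theorem 1, any $G$ with $Z(G)\le0$ satisfies $\Phi(G)\le\eta\,\kappa(G)$, where we may take $\eta=1/800$.

If $\kappa(G)>2$, then $\Phi(G)\ge\kappa(G)-1>\kappa(G)/2$, a contradiction. Thus $\kappa(G)\le2$, and $\|M-I\|_F^2=\Phi(G)\le1/400$. It follows that $\|G-I\|_F\le1/19$.

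All stationary points consequently lie in the compact convex set

$$\mathcal B=\{G\in\mathcal G:\|G-I\|_F\le1/10\}.$$

Outside $\mathcal B$ we have $Z>0$, so $\ell$ increases along rays from $I$. A minimizer over $\mathcal B$ is therefore a global minimizer over $\mathcal G$.

**Strong convexity.** Let $\mathcal L$ be the linear span of $\mathcal G-I$. Take $G\in\mathcal B$ and $A\in\mathcal L$ with $\|A\|_F=1$. The spectrum of $M$ lies in $[1/1.1,\,1/0.9]$.

The matrix $MA^2M$ is positive semidefinite. In Frobenius norm, it is bounded and Lipschitz in $(G,A)$, with universal constants. Apply Lemma 1 on a product of $1/(nN)$-nets, of cardinality at most $(3nN)^{2p}$, with $u=CD/N$. Together with $\operatorname{tr}S\le2n+3u$, this gives, simultaneously for all $(G,A)$,

$$\operatorname{tr}\big(MA^2M(S-I)\big)\ge-C(\sqrt u+u)\ge-0.03.$$

We also have $AMA\succeq A^2/1.1$ and $\operatorname{tr}(MA^2M)\ge1/1.21$. Therefore

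$$\mathrm d^2\ell(G)[A,A]=2\operatorname{tr}(MAMAMS)-\operatorname{tr}(MAMA)\ge\frac2{1.1}\Big(\frac1{1.21}-0.03\Big)-\frac1{0.81}>\frac15.$$

Thus $\ell$ is strongly convex on $\mathcal B$, and its stationary point $\hat G$ is unique.

**Error bound.** Strong convexity and stationarity give

$$\tfrac15\|\hat G-I\|_F^2\le-\mathrm d\ell(I)[\hat G-I]=\operatorname{tr}\big((S-I)(\hat G-I)\big).$$

Apply Lemma 1 on a $1/2$-net of the unit sphere of $\mathcal L$, which has at most $5^p$ points. With $v=(2p+\log(3/\delta))/N\le1$, we obtain

$$\sup_{A\in\mathcal L,\ \|A\|_F=1}\operatorname{tr}\big(A(S-I)\big)\le4\sqrt v+4v.$$

Hence $\|\hat G-I\|_F\le40\sqrt v$. The Kullback–Leibler bound follows from $\frac12(g^{-1}-1+\log g)\le(g-1)^2$ on $[0.9,1.1]$. ∎

## C Proof of Theorem 3

We work on the event of Theorem 1.

**Part 1.** Since $G\succeq\sigma^2I$, we have $\kappa(G)\le\kappa_\star$. Stationarity gives $Z\le0$, and (4) concludes.

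**Part 2.** Let $\rho=\operatorname{tr}(\Lambda^{-1}\Lambda_\star)$, so that $\Lambda_\star\preceq\rho\Lambda$. The map $\mathcal A$ preserves the Loewner order, hence $\kappa(G)\le\max\{1,\rho\}\le1+\rho$. Stationarity in the direction $\Lambda_\star-\Lambda$ gives

$$Z\le a\operatorname{tr}\big(\Lambda^{-1}(\Lambda-\Lambda_\star)\big)=a(r-\rho).$$

By (4) and $C_0D\le a/2$,

$$\tfrac14(\Phi+\mathcal E)\le a(r-\rho)+\tfrac a2(1+\rho)\le2ar.$$

**Part 3: running time.** Put

$$F(\beta)=\ell(G)-n\log\sigma^2+a\sum_j(\log\bar\lambda-\beta_j),\qquad q=y^\top G^{-1}y.$$

On the feasible set, $F\ge q\ge0$. Initially $F=b$. Suppose inductively that $F(\beta)\le b$. Since $0\preceq\lambda_jK_j\preceq G$,

$$t_j:=\frac{\partial\ell}{\partial\beta_j}=\operatorname{tr}(G^{-1}\lambda_jK_j)-y^\top G^{-1}\lambda_jK_jG^{-1}y\in[-b,n].$$

Thus the step $v=\beta^+-\beta$ satisfies $\|v\|_\infty\le1$. Along the step, the covariance stays above $e^{-1}$ times its starting value, so $q\le eb$.

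The derivatives of $G$ along the step satisfy

$$-\|v\|_\infty G\preceq G'\preceq\|v\|_\infty G,\qquad0\preceq G''\preceq\|v\|_\infty^2G.$$

Dropping two nonpositive terms from $F''$ gives

$$F''\le\operatorname{tr}(G^{-1}G'')+2y^\top G^{-1}G'G^{-1}G'G^{-1}y\le(n+2eb)\|v\|_\infty^2\le L\|v\|_2^2.$$

The projection ensures $\langle\nabla F,v\rangle\le-L\|v\|_2^2$. Hence $F(\beta^+)\le F(\beta)-\frac L2\|v\|_2^2$, which closes the induction. Each update before stopping lowers $F$ by more than $a^2/(8L)$. There are therefore at most $8bL/a^2$ updates.

**Part 3: accuracy.** At the output, $v_j=\min\{\log\bar\lambda-\beta_j,\ (a-t_j)/L\}$ has absolute value at most $a/(2L)$. In particular, $t_j\le3a/2$ for every $j$.

Let $\rho_j=\lambda_{\star,j}/\lambda_j$. If $\rho_j>1$, then $\log\bar\lambda-\beta_j>\log2>a/(2L)$. The minimum is then attained by its second argument, so $t_j\ge a/2$. Since $\kappa(G)\le\max\{1,\rho_1,\dots,\rho_p\}$,

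$$Z=\sum_jt_j(1-\rho_j)\le\tfrac32ap-\tfrac a2\big(\kappa(G)-1\big).$$

Inequality (4) gives $\frac14(\Phi+\mathcal E)\le\frac32ap+\frac a2\le2ap$. ∎

## D Proofs of Proposition 1 and Theorem 4

### D.1 The expected criterion

Fix a fold and drop its index. If $E$ selects its coordinates, then $R=E(I-GQ)$. From $\mathrm dQ[\Delta]=-Q\Delta Q$ we get

$$\mathrm dR[\Delta]=-W,\qquad W:=R\Delta Q.$$

The columns of $RG$ indexed by $T$ vanish. Thus $QG_\star R^\top=-Q\Delta R^\top$, and

$$\mathrm d\operatorname{tr}(RG_\star R^\top)[\Delta]=-2\operatorname{tr}(R\Delta QG_\star R^\top)=2\operatorname{tr}(R\Delta Q\Delta R^\top).$$

Summing over folds proves the identity.

Let $R_\star$ and $Q_\star$ correspond to $G_\star$. The matrix $R-R_\star$ is supported on the columns in $T$, where $R_\star G_\star$ vanishes. Therefore

$$R-R_\star=(R-R_\star)G_\star Q_\star=RG_\star Q_\star=-R\Delta Q_\star.$$

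For the same reason, the cross term in the risk vanishes. The excess risk of the fold is

$$\operatorname{tr}\big((R-R_\star)G_\star(R-R_\star)^\top\big)=\operatorname{tr}(R\Delta Q_\star\Delta R^\top)\ge0.$$

If $G\preceq\rho G_\star$, then $Q_\star\preceq\rho Q$, which gives the upper bound. At a stationary point $J=0$, so the excess risk is zero. ∎

### D.2 The empirical criterion

Rescale so that $\sigma=1$, and write $\kappa=\bar\kappa$. Stack the blocks $R_V$ and $W_V$ into $n\times n$ matrices $R$ and $W$. Let $P=G^{-1}$, and let $\operatorname{bd}$ retain the diagonal blocks of the partition.

Block inversion gives $R_V=P_{VV}^{-1}P_{V\cdot}$ and $Q_V=P-R_V^\top P_{V\cdot}$. Hence

$$R=\operatorname{bd}(P)^{-1}P,\qquad W=R\Delta P-\operatorname{bd}(R\Delta R^\top)P.\tag{6}$$

It follows that $\|R\|_2\le\kappa$ and $\|W\|_2\le2\kappa^3$. Since $Q_VGQ_V=Q_V$, we also have $J=\operatorname{tr}(WGW^\top)\ge\|W\|_F^2$.

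Now $\mathrm{dCV}(G)[\Delta]=z^\top Az$, where $A$ is the symmetric part of $-2G_\star^{1/2}R^\top WG_\star^{1/2}$. By Proposition 1 and the preceding bounds,

$$\operatorname{tr}A=2J,\qquad\|A\|_F\le2\kappa^2\sqrt J,\qquad\|A\|_2\le4\kappa^5.$$

For fixed $G$, Lemma 1 gives, with probability at least $1-e^{-u}$,

$$\mathrm{dCV}(G)[\Delta]\ge2J-4\kappa^2\sqrt{Ju}-8\kappa^5u\ge J-12\kappa^5u.\tag{7}$$

The formulas in (6) involve only products, the contraction $\operatorname{bd}$, and inverses of matrices with spectrum in $[1/\kappa,\kappa]$. So $z^\top Az-J$ is Lipschitz in $G$, for the operator norm, with constant $(2\kappa)^C(n+\|z\|^2)$.

Take a net of $\mathcal G$ of radius $(2\kappa)^{-C}/n$. Its log-cardinality is $O(p\log(2n\kappa))$. With $u=C'\kappa D$ for a large constant $C'$, inequality (7) holds on the net and $\|z\|^2\le2n+3u$, with probability at least $1-\delta$. Passing to all of $\mathcal G$ costs at most $3+3u$.

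Every stationary point thus satisfies $J\le C\kappa^6D$. Proposition 1 with $\rho=\kappa$ bounds its excess risk by $C\kappa^7D$. Finally, $\mathcal R(G_\star)=\sum_V\operatorname{tr}\big([(G_\star^{-1})_{VV}]^{-1}\big)\ge n$. ∎

## E Proof of Proposition 2

By compactness, $\operatorname{tr}\mathcal A(\Lambda)$ is at least a positive multiple of $\operatorname{tr}\Lambda$ on the cone. The objective is therefore coercive, and $B_t$ is bounded. Bounded gradient trajectories of real analytic functions converge to a critical point (Łojasiewicz, 1984).

Let $H_t$ be the gradient with respect to $\Lambda$, so that $\dot B_t=-2H_tB_t$. Then $H_t\to H$ and $HB_\infty=0$. Stationarity follows once we show $H\succeq0$.

Suppose otherwise. Let $\Pi$ project onto the negative eigenspace of $H$, and choose $\gamma>0$ with $|H|\succeq\gamma\Pi$. Fix $t_0$ such that $\|H_t-H\|_2\le\gamma/4$ for $t\ge t_0$. The linear equation for $B_t$ preserves invertibility, so there is $\xi$ for which $B_{t_0}\xi$ is a nonzero vector in the range of $\Pi$.

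Put $x=B_t\xi$ and $h=\|\Pi x\|^2-\|(I-\Pi)x\|^2$. While $h>0$,

$$\dot h\ge4\gamma\|\Pi x\|^2-\gamma\|x\|^2\ge2\gamma\|\Pi x\|^2\ge2\gamma h.$$

Thus $h$ grows exponentially, which contradicts the boundedness of $B_t$. ∎

## F Proof of Proposition 3

**Part 1.** First take $k=1$. For $2\times2$ matrices $\Lambda\succeq0$, let

$$G(\Lambda)=\operatorname{diag}\big(I_2+\tau\Lambda,\ I_m\otimes(I_2+\Lambda)\big),\qquad\Lambda_\star=I_2,$$

where $\tau\ge1$ is chosen below. Here $\sigma=1$ and $\kappa_\star=1+\tau$.

Denote the blocks of $y$ by $x_0,\dots,x_m$. Choose the basis of $\mathbb R^2$ so that $x_0$ lies on the first axis. The other blocks remain i.i.d. $\mathcal N(0,2I_2)$. Let $\Sigma$ be their empirical second moment, and put $s=\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}$.

Factor the likelihood of each block into the second coordinate and the first coordinate given the second. Minimize freely over the regression coefficient and the conditional variance. Using $\log(1+\Lambda_{22})\ge0$ and $(1+\Lambda_{22})^{-1}\ge1-\Lambda_{22}$, we obtain

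$$\ell(\Lambda)\ge\ell_0+\log(1+\tau\Lambda_{22})-m\Lambda_{22}\Sigma_{22},\tag{8}$$

where $\ell_0=\log\|x_0\|^2+1+m(\Sigma_{22}+\log s+1)$.

With $\psi(x)=x-1-\log x$, direct substitution gives

$$\ell(\operatorname{diag}(1,0))-\ell_0=\psi\Big(\frac{\|x_0\|^2}{1+\tau}\Big)+m\psi(s/2)+\frac{m\Sigma_{12}^2}{2\Sigma_{22}}=:Y.$$

The law of $Y+\Sigma_{22}$ does not depend on $\tau$, and it is tight as $m\to\infty$ by the central limit theorem. Choose $C_1\ge1$ such that $Y+\Sigma_{22}<\log(1+C_1)$ with probability at least $0.99$ for large $m$. Set $\tau=C_1m$.

On this event, (8) shows that $\ell>\ell(\operatorname{diag}(1,0))$ on the whole slice $\Lambda_{22}=1/m$. By coercivity, $\ell$ attains its minimum over $\{\Lambda\succeq0:\Lambda_{22}\le1/m\}$. The minimizer has $\Lambda_{22}<1/m$, so it is a local minimum over the cone.

At this point, each of the $m$ blocks $2(I+\Lambda)^{-1}$ of $M$ has an eigenvalue at least $2/(1+1/m)\ge3/2$. Hence $\Phi\ge m/4$.

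The value of $\ell$ there is at least $\ell_0-\Sigma_{22}$, whereas $(\ell_0-\ell(I_2))/m\to1-\log2>0$ in probability. For large $m$, the local minimum thus exists and is non-global with probability at least $0.95$.

For general $k$, take $k$ independent copies with separate parameters. By Markov's inequality, at least half of them have such a local minimum with probability at least $0.9$. Choosing global minima in the other copies proves the claim.

**Part 2.** For $\rho<1$, consider

$$G(\theta)=\begin{pmatrix}1&\theta^\top\\\theta&I_p\end{pmatrix},\qquad\|\theta\|\le\rho,\qquad\theta_\star=0.$$

Write the data matrix as $(x,X)$, with $x\in\mathbb R^N$ and $X\in\mathbb R^{N\times p}$. Up to a constant,

$$\ell(\theta)=\log(1-\|\theta\|^2)+\frac{\|x-X\theta\|^2}{N(1-\|\theta\|^2)}.$$

The minimum-norm solution $\theta_0$ of $X\theta=x$ satisfies $\mathbb E\|\theta_0\|^2=N/(p-N-1)\le1/3$, by the formula for the inverse Wishart mean. So $\|\theta_0\|<1$ with probability at least $2/3$.

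On this event, $\ell$ is bounded below on the intersection of the open unit ball with the row space of $X$, because the residual stays away from zero near the sphere. In contrast, solutions of $X\theta=x$ with norm $\rho$ have value $\log(1-\rho^2)$, which tends to $-\infty$ as $\rho\to1$.

Hence, for a deterministic $\rho$ close enough to $1$, every minimizer has a nonzero component in $\ker X$ with probability at least $1/2$. Rotating this component within $\ker X$ preserves $\ell$ and produces infinitely many minimizers. ∎

## G Technical lemmas

**Lemma 1** (after Laurent & Massart, 2000). *Let $A\succeq-\nu I$ be symmetric, with $\nu\ge0$, and let $u>0$. With probability at least $1-e^{-Nu}$,*

$$\operatorname{tr}\big(A(S-I)\big)\ge-2\|A\|_F\sqrt u-2\nu u.$$

*Taking $A=-I$ gives $\operatorname{tr}S\le2n+3u$ with the same probability.*

*Proof.* For a standard Gaussian $g$ and $s<1/2$,

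$$\log\mathbb Ee^{s(g^2-1)}=-s-\tfrac12\log(1-2s)\le\frac{s^2}{1-2\max\{s,0\}}.$$

Diagonalize $A$. For $t>0$ with $2\nu t<1$, the log-moment generating function of $N\operatorname{tr}(A(I-S))$ is then at most $N\|A\|_F^2t^2/(1-2\nu t)$. Chernoff's bound with $t=\sqrt u/(\|A\|_F+2\nu\sqrt u)$ concludes, the case $A=0$ being trivial. ∎

**Lemma 2** (Warren, 1968; Goldberg & Jerrum, 1995). *A family of $m\ge1$ real polynomials of degree at most $d\ge1$ in $k$ variables attains at most $(8edm)^k$ sign vectors in $\{-1,0,1\}^m$.*

This follows from the published bound $(8edm/k)^k$ for $m\ge k$, and from the trivial bound $3^m$ otherwise.

**Lemma 3.** *If $A,B$ are symmetric and $f$ is $K$-Lipschitz on an interval containing their spectra, then $\|f(A)-f(B)\|_F\le K\|A-B\|_F$.*

*Proof.* With orthonormal eigenpairs $(a_i,u_i)$ of $A$ and $(b_j,v_j)$ of $B$,

$$\|f(A)-f(B)\|_F^2=\sum_{i,j}\big(f(a_i)-f(b_j)\big)^2\langle u_i,v_j\rangle^2\le K^2\sum_{i,j}(a_i-b_j)^2\langle u_i,v_j\rangle^2=K^2\|A-B\|_F^2.\qquad∎$$
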